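# A stabilized SQP method: a short proof of global convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gill, Kungurtsev and Robinson (2017) proposed a stabilized sequential quadratic programming (SQP) method that uses directions of negative curvature. This paper gives a short, self-contained proof of its global convergence. The assumptions are the original ones: the problem functions are twice continuously differentiable, the primal iterates are bounded, and the Hessian approximations are bounded and uniformly positive definite after augmentation. The conclusions are also the original ones. With a positive stopping tolerance the method terminates finitely, without any constraint qualification. If the stopping tests are removed, a subsequence converges either to an infeasible stationary point of the constraint violation or to a feasible point. The feasible point is a first-order KKT point under the constant positive generator condition, and a second-order KKT point (in the weak, subspace sense) under the Mangasarian–Fromovitz and weak constant rank conditions. The simplification is that the expansion which makes a single line search terminate also gives global convergence, when it is applied at a limit point of the iterates and search directions.

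*Keywords:* nonlinear programming; stabilized SQP; augmented Lagrangian; negative curvature; global convergence; second-order optimality.

## 1. Introduction

We consider the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0,\quad x\ge 0, \tag{NP}$$

with $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ of class $C^2$. Write $g(x)$ for the gradient of $f$, $J(x)$ for the Jacobian of $c$, and $H(x,y)=\nabla^2f(x)-\sum_i y_i\nabla^2c_i(x)$.

Stabilized SQP was introduced to recover fast local convergence on degenerate problems (Wright, 1998). Gill & Robinson (2013) globalized it with a primal–dual augmented Lagrangian. Gill, Kungurtsev & Robinson (2017), cited below as GKR, added directions of negative curvature and proved convergence to second-order Karush–Kuhn–Tucker (KKT) points. The main difficulty in their analysis is to exclude an infinite run of *F-iterations*, during which the multiplier estimate and regularization parameter are frozen. Their argument uses four lemmas, a six-part theorem that draws on Gill & Robinson (2013), and two separate estimates of the step length.

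Later work has extended the theory. Andreani *et al.* (2017) weakened the constraint qualification needed at the limit point. Yamakawa & Okuno (2019) and Yamakawa & Oka (2026) analysed related first-order methods for semidefinite and Riemannian problems. Fukuda & Okabe (2023) treated second-order conditions for cone programs, quoting the exclusion of infinite F-runs from earlier work. We know of no earlier simplification of this step for the second-order method of GKR.

The contributions of this paper are as follows.

1. Infinite F-runs are excluded by one compactness argument (Theorem 3.4). At a limit of the iterates and search directions, some trial step satisfies the Armijo inequality strictly. By continuity, *the same trial step* is acceptable at all nearby iterations. No uniform bound on a Taylor remainder is needed.
2. The convergence theorems of GKR (their Theorems 3.6, 3.7, 3.8 and 3.16) are proved for the same algorithm and under the same assumptions, restated here as Assumptions 3.1–3.3. Nothing is imported from GKR or from the literature on constraint qualifications.

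Several ingredients are known. The principle of locally uniform decrease near a nonstationary limit point goes back to Polak (1968) and Zangwill (1969), and its use with a first-order Armijo rule is classical. The change of variables in (1.5) is the block factorization used by Forsgren & Gill (1998) and GKR. A descent estimate similar to (2.11) appears in Yamakawa & Oka (2026, Lemma 4.1). The scaling in Theorem 3.6 is standard for augmented Lagrangian methods (see, e.g., Yamakawa & Okuno, 2019). The proof of Theorem 3.9 follows the outline of GKR, with direct proofs of the facts they quote from Andreani *et al.* (2007, 2012).

Section 2 states the algorithm and shows that it is well defined. Section 3 proves global convergence, and Section 4 concludes.

### 1.1 *Notation*

Norms are Euclidean, $[x]_i$ is the $i$th component of $x$, and $v=(x,y)$. The minimum of two vectors is taken componentwise, and is a Lipschitz function of the pair. The active set is $\mathcal A(x)=\{i:[x]_i=0\}$. We put

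$$z(x,y)=g(x)-J(x)^Ty,\qquad r(x,y)=\big\|\big(c(x),\,\min(x,z(x,y))\big)\big\|.$$

The symbols $c_k,g_k,J_k,H_k,z_k,r_k$ denote values at the iterate $v_k=(x_k,y_k)$.

### 1.2 *Background*

DEFINITION 1.1 The pair $(x_*,y_*)$ is a *first-order KKT pair*, and $x_*$ a *first-order KKT point*, if $r(x_*,y_*)=0$. The pair is a *second-order KKT point* if, in addition, $p^TH(x_*,y_*)p\ge0$ whenever $J(x_*)p=0$ and $[p]_i=0$ for all $i\in\mathcal A(x_*)$.

For a multiplier estimate $y^E$ and a parameter $\mu>0$, let $\delta=\delta(v;y^E,\mu)=y-y^E+c(x)/\mu$. The primal–dual augmented Lagrangian is

$$M(v;y^E,\mu)=f(x)-c(x)^Ty^E+\frac1{2\mu}\|c(x)\|^2+\frac\mu2\|\delta\|^2. \tag{1.1}$$

Its gradient, and the approximate Hessian used by the method, are

$$\nabla M=\begin{pmatrix}z+2J^T\delta\\ \mu\delta\end{pmatrix},\qquad B(v;\mu)=\begin{pmatrix}H(x,y)+\frac2\mu J^TJ&J^T\\ J&\mu I\end{pmatrix}. \tag{1.2}$$

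The exact Hessian is obtained from $B$ by replacing $H(x,y)$ with $H(x,y-2\delta)$. Hence

$$\nabla^2M(v;y^E,\mu)=B(v;\mu)\quad\text{whenever }\delta=0. \tag{1.3}$$

For a direction $d=(p,q)$, put $t=Jp+\mu q$. Multiplying out gives

$$\nabla M^Td=(z+J^T\delta)^Tp+\delta^Tt, \tag{1.4}$$

$$d^TBd=p^T\Big(H+\frac1\mu J^TJ\Big)p+\frac1\mu\|t\|^2. \tag{1.5}$$

The last identity remains valid if $H$ is replaced on both sides by any symmetric matrix.

## 2. The second-order primal–dual stabilized SQP algorithm

This section describes iteration $k\ge1$ of Algorithm 5 of GKR. Choices that play no part in the proof, such as the linear algebra, are left free.

The constants are $\gamma_S,\tau_{\rm stop}\in(0,\frac12)$, $\beta,\gamma,\epsilon_a\in(0,1)$ and $\theta,y_{\max}>0$. The initial data are $x_1\ge0$, $y_1$, $y_0^E$, positive numbers $\tau_0,\phi_{V,0},\phi_{O,0}$, and parameters $0<\mu_0^R\le\mu_1$.

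### 2.1 *Estimating the least curvature*

Define

$$\epsilon_k=\min\big(\epsilon_a,\max(\mu_{k-1}^R,r_k^\gamma)\big),\qquad G_k=H_k+J_k^TJ_k/\mu_{k-1}^R,$$

and let $\mathcal E_k$ be the subspace of vectors $u\in\mathbb R^n$ with $[u]_i=0$ whenever $[x_k]_i\le\epsilon_k$.

If $G_k$ is positive semidefinite on $\mathcal E_k$, set $\xi_k=0$ and $u_k^{(1)}=0$. Otherwise choose a nonzero $u_k^{(1)}\in\mathcal E_k$ whose Rayleigh quotient for $G_k$, denoted by $-\xi_k$, is at most $\theta$ times the least Rayleigh quotient on $\mathcal E_k$. In both cases $\xi_k\ge0$ and

$$u^TG_ku\ge-(\xi_k/\theta)\|u\|^2\quad\text{for all }u\in\mathcal E_k. \tag{2.1}$$

### 2.2 *Updating the parameters*

Let $\omega_k=\max(\|\min(x_k,z_k)\|,\xi_k)$ and $\delta_k^-=\delta(v_k;y_{k-1}^E,\mu_{k-1}^R)$. The type of the iteration is given by the first of the following cases that applies. Parameters that are not updated keep their values.

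- **V-iteration:** $\|c_k\|+\beta\omega_k\le\frac12\phi_{V,k-1}$. Set $\phi_{V,k}=\frac12\phi_{V,k-1}$ and $y_k^E=y_k$.
- **O-iteration:** $\beta\|c_k\|+\omega_k\le\frac12\phi_{O,k-1}$. Set $\phi_{O,k}=\frac12\phi_{O,k-1}$ and $y_k^E=y_k$.
- **M-iteration:** $v_k$ is nearly second-order stationary for $M$, in the sense that (cf. (1.2))
$$\|\min(x_k,z_k+2J_k^T\delta_k^-)\|\le\tau_{k-1},\qquad\|\delta_k^-\|\le\tau_{k-1},\qquad\xi_k\le\tau_{k-1}. \tag{2.2}$$
Set $\tau_k=\frac12\tau_{k-1}$, and let $y_k^E$ be the projection of $y_k$ onto $[-y_{\max},y_{\max}]^m$.
- **F-iteration:** none of the above. These parameters, and $\mu^R$, are unchanged.

Let $\mathcal S$ be the index set of the V- and O-iterations, and $\mathcal M$ that of the M-iterations. With $\nu_k=\max(r_k,\xi_k)^\gamma$, the regularization parameter is

$$\mu_k^R=\begin{cases}\min(\mu_0^R,\nu_k)&\text{if }k\in\mathcal S\text{ and }\nu_k>0,\\ \min(\frac12\mu_{k-1}^R,\nu_k)&\text{if }k\in\mathcal M\text{ and }\nu_k>0,\\ \frac12\mu_{k-1}^R&\text{if }k\in\mathcal S\cup\mathcal M\text{ and }\nu_k=0.\end{cases} \tag{2.3}$$

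The text of GKR also halves $\tau$ when $k\in\mathcal S$, whereas their pseudocode does not. Either rule is allowed here. From now on, $M_k=M(\,\cdot\,;y_k^E,\mu_k^R)$ and $\delta_k=\delta(v_k;y_k^E,\mu_k^R)$.

### 2.3 *The line-search direction*

Choose a symmetric $\widehat H_k$ such that $\widehat G_k=\widehat H_k+J_k^TJ_k/\mu_k^R$ is positive definite. Let $\widehat B_k$ be $B(v_k;\mu_k^R)$ with $\widehat H_k$ in place of $H_k$. The *global descent direction* is the solution of

$$\underset{d=(p,q)}{\text{minimize}}\ \ \nabla M_k(v_k)^Td+\tfrac12d^T\widehat B_kd\quad\text{subject to}\quad x_k+p\ge0. \tag{2.4}$$

This solution is taken as $d_k=(p_k,q_k)$, except that for $k\in\mathcal S$ a *local descent direction* may be used instead. All that is needed about a local direction is that it is accepted only if $x_k+p_k\ge0$ and $\nabla M_k(v_k)^Td_k<0$.

If $\xi_k=0$, set $s_k=(u_k,w_k)=0$. Otherwise set

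$$s_k=(u_k,w_k)=\pm\sigma_k\big(u_k^{(1)},\,-J_ku_k^{(1)}/\mu_{k-1}^R\big).$$

The sign is chosen so that $s_k$ is not an ascent direction for $M_k$ at $v_k$. Then $\sigma_k\ge0$ is taken as large as possible subject to

$$x_k+p_k+u_k\ge0,\qquad\|u_k\|\le\max(\xi_k,\|p_k\|). \tag{2.5}$$

The search direction is $\Delta v_k=d_k+s_k$.

### 2.4 *The flexible line search and termination*

Let $\ell_k=1$ if $k\in\mathcal S$, $d_k\ne0$ and $s_k=0$, and let $\ell_k=2$ otherwise. Define

$$a_k=-\nabla M_k(v_k)^T\Delta v_k,\qquad b_k=(\ell_k-1)\max\big(0,-\Delta v_k^TB(v_k;\mu_{k-1}^R)\Delta v_k\big).$$

We say that a step $\alpha$ *passes with $\mu$* if

$$M(v_k;y_k^E,\mu)-M(v_k+\alpha\Delta v_k;y_k^E,\mu)\ge\gamma_S\big(\alpha a_k+\tfrac12\alpha^2b_k\big). \tag{2.6}$$

First, $\mu_k$ is replaced by $\max(\mu_k,\mu_k^R)$. The search is skipped, with $\alpha_k=0$, if

$$d_k=0,\quad a_k=0,\quad\mu_k^R\ne\mu_{k-1}^R\quad\text{and}\quad s_k^T\nabla^2M_k(v_k)s_k\ge-\gamma_S\xi_k\|u_k\|^2. \tag{2.7}$$

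Otherwise $\alpha_k$ is the first of $1,\frac12,\frac14,\dots$ that passes with $\mu_k$ or with $\mu_k^R$. Then $v_{k+1}=v_k+\alpha_k\Delta v_k$, and (2.5) keeps $x_{k+1}\ge0$. Finally, $\mu_{k+1}=\mu_k$ if $\alpha_k$ passes with $\mu_k$, and $\mu_{k+1}=\max(\frac12\mu_k,\mu_k^R)$ if it does not.

GKR state (2.6) as a ratio and treat $d_k=s_k=0$ separately. The iterates are the same, since in that case both versions leave $v_k$ and $\mu_k$ unchanged.

The method stops at an approximate second-order KKT point if

$$\max(r_k,\xi_k,\mu_{k-1}^R)\le\tau_{\rm stop}, \tag{2.8}$$

and at an approximate infeasible stationary point if

$$k\in\mathcal M,\qquad\min(\|c_k\|,\tau_{\rm stop})>\mu_k^R,\qquad\|\min(x_k,J_k^Tc_k)\|\le\tau_{\rm stop}. \tag{2.9}$$

### 2.5 *Properties of the algorithm*

LEMMA 2.1 If $d_k$ is the global descent direction, then

$$q_k=-\delta_k-J_kp_k/\mu_k^R,\qquad\min\big(x_k+p_k,\ z_k+J_k^T\delta_k+\widehat G_kp_k\big)=0, \tag{2.10}$$

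$$a_k\ge p_k^T\widehat G_kp_k+\mu_k^R\|\delta_k\|^2. \tag{2.11}$$

At every iteration,

$$s_k^TB(v_k;\mu_{k-1}^R)s_k=-\xi_k\|u_k\|^2,\qquad\|u_k\|\ge\min(\xi_k,\ \epsilon_k-\|p_k\|). \tag{2.12}$$

*Proof.* Put $h=z_k+J_k^T\delta_k$. By (1.4) and (1.5), the objective of (2.4) separates in the variables $(p,t)$ as

$$\big(h^Tp+\tfrac12p^T\widehat G_kp\big)+\big(\delta_k^Tt+\|t\|^2/(2\mu_k^R)\big).$$

The variable $t$ is unconstrained, so $t=-\mu_k^R\delta_k$. This and the optimality condition for $p$ are (2.10). As $p=0$ is feasible, $(h+\widehat G_kp_k)^Tp_k\le0$. Therefore

$$a_k\ge-\nabla M_k(v_k)^Td_k=-h^Tp_k+\mu_k^R\|\delta_k\|^2\ge p_k^T\widehat G_kp_k+\mu_k^R\|\delta_k\|^2.$$

The identity in (2.12) is (1.5) with $t=0$. The inequality follows from the maximality of $\sigma_k$, because every $u\in\mathcal E_k$ with $\|u\|\le\min(\xi_k,\epsilon_k-\|p_k\|)$ satisfies both restrictions in (2.5). □

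The next lemma contains the only Taylor expansion in the paper.

LEMMA 2.2 Let $\Phi$ be a $C^2$ function, let $b\ge0$, and put $a=-\nabla\Phi(v)^T\Delta$ for given vectors $v$ and $\Delta$. Suppose that $a>0$, or that $a=0$ and $\Delta^T\nabla^2\Phi(v)\Delta<-\gamma_Sb$. Then, for all sufficiently small $\alpha>0$,

$$\Phi(v)-\Phi(v+\alpha\Delta)>\gamma_S\big(\alpha a+\tfrac12\alpha^2b\big).$$

*Proof.* The left side minus the right side equals

$$(1-\gamma_S)a\alpha-\tfrac12\big(\Delta^T\nabla^2\Phi(v)\Delta+\gamma_Sb\big)\alpha^2+o(\alpha^2).\qquad\square$$

COROLLARY 2.3 Every line search terminates.

*Proof.* Both kinds of direction give $a_k\ge0$. If $a_k>0$, apply Lemma 2.2 to $M_k$. If $a_k=0$, the direction is global, and (2.10)–(2.12) give $\delta_k=0$, $d_k=0$ and $b_k=\xi_k\|u_k\|^2$. If also $s_k=0$, the unit step passes.

Otherwise $b_k>0$, and Lemma 2.2 applies provided that $s_k^T\nabla^2M_k(v_k)s_k<-\gamma_Sb_k$. When $\mu_k^R\ne\mu_{k-1}^R$, this holds unless the search is skipped by (2.7). When $\mu_k^R=\mu_{k-1}^R$, the left side equals $-b_k$ by (1.3) and (2.12). □

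## 3. Global convergence

The following assumptions, which are those of GKR, hold throughout this section.

ASSUMPTION 3.1 The sequence $\{\widehat H_k\}$ is bounded, and there is a $\lambda>0$ such that every eigenvalue of every $\widehat G_k$ is at least $\lambda$.

ASSUMPTION 3.2 Both $f$ and $c$ are of class $C^2$.

ASSUMPTION 3.3 The sequence $\{x_k\}$ is bounded.

Except in Theorem 3.7, the stopping tests (2.8) and (2.9) are switched off, so the sequence of iterates is infinite.

THEOREM 3.4 The set $\mathcal S\cup\mathcal M$ is infinite.

*Proof.* Suppose that all iterations from some point on are F-iterations, and consider only these. The parameters then have fixed values $y^E$, $\mu^R$ and $\tau$. Thus $M_k$ is a fixed function $\Phi$, $\delta_k^-=\delta_k$, and $\epsilon_k\ge\epsilon:=\min(\epsilon_a,\mu^R)>0$. Moreover, $d_k$ is the global direction, $\ell_k=2$, and no search is skipped.

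*Step 1: the iterates and directions are bounded.* Each change of $\mu_k\ge\mu^R$ halves it or sets it to $\mu^R$, so $\mu_k$ is eventually a constant $\bar\mu$. From then on $\alpha_k$ passes with $\bar\mu$. Otherwise it would pass with $\mu^R<\bar\mu$, and $\mu_k$ would be reduced again.

By (2.6), $M(v_k;y^E,\bar\mu)$ is therefore eventually nonincreasing. By (1.1) and Assumption 3.3, it is the sum of a bounded term and $\frac{\bar\mu}2\|y_k-y^E+c_k/\bar\mu\|^2$. Hence $\{y_k\}$ is bounded and the merit values converge, so that

$$\alpha_ka_k+\tfrac12\alpha_k^2b_k\to0. \tag{3.1}$$

As $\{v_k\}$ is bounded, so are $\delta_k$, $H_k$ and $\nabla\Phi(v_k)$. Also $\xi_k\le\|H_k\|$, because $G_k-H_k$ is positive semidefinite. It follows from (2.5) and (2.10) that $\|\Delta v_k\|=O(1+\|p_k\|)$. Then (2.11) gives $\lambda\|p_k\|^2\le a_k=O(1+\|p_k\|)$, so $\{p_k\}$ and $\{\Delta v_k\}$ are bounded.

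Choose a subsequence $\mathcal K$ on which $(v_k,\Delta v_k)\to(\bar v,\Delta)$. On $\mathcal K$,

$$a_k\to a=-\nabla\Phi(\bar v)^T\Delta\ge0,\qquad b_k\to b=\max\big(0,-\Delta^TB(\bar v;\mu^R)\Delta\big).$$

*Step 2: if $a=0$, then $\Delta^T\nabla^2\Phi(\bar v)\Delta=-b<0$.* Let $a=0$, and take limits on $\mathcal K$. By (2.11), $p_k\to0$ and $\delta_k\to0$. Since $\widehat G_k$ is bounded, (2.10) gives

$$d_k\to0\qquad\text{and}\qquad\min(x_k,z_k+2J_k^T\delta_k)\to0.$$

The first two tests in (2.2) thus hold for large $k\in\mathcal K$. As $k$ is an F-iteration, the third must fail, so $\xi_k>\tau$. Now $s_k\to\Delta$, and (2.12) yields

$$\Delta^TB(\bar v;\mu^R)\Delta=-\lim_{k\in\mathcal K}\xi_k\|u_k\|^2\le-\tau\min(\tau,\epsilon)^2<0.$$

Finally, $\delta(\bar v;y^E,\mu^R)=0$, so $B(\bar v;\mu^R)=\nabla^2\Phi(\bar v)$ by (1.3).

*Step 3: one trial step serves all large $k\in\mathcal K$.* By Step 2, $a+b>0$ and Lemma 2.2 applies at $(\bar v,\Delta)$. Fix $\bar\alpha\in\{1,\frac12,\frac14,\dots\}$ such that

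$$\Phi(\bar v)-\Phi(\bar v+\bar\alpha\Delta)>\gamma_S\big(\bar\alpha a+\tfrac12\bar\alpha^2b\big).$$

The inequality is strict, so by continuity $\bar\alpha$ passes with $\mu^R$ at every large $k\in\mathcal K$. The search takes the first step that passes, and so $\alpha_k\ge\bar\alpha$. Hence

$$\liminf_{k\in\mathcal K}\big(\alpha_ka_k+\tfrac12\alpha_k^2b_k\big)\ge\bar\alpha a+\tfrac12\bar\alpha^2b>0,$$

which contradicts (3.1). □

The remaining proofs make no further use of the search directions or the line search, apart from the bound $x_k\ge0$.

COROLLARY 3.5 If $\mathcal S$ is infinite, then $r_k\to0$ and $\xi_k\to0$ on $\mathcal S$. In all cases, $\mu_k^R\to0$.

*Proof.* At the $j$th V-iteration, $\|c_k\|+\beta\omega_k\le2^{-j}\phi_{V,0}$, and the analogous bound holds at the $j$th O-iteration. Since $\max(r_k,\xi_k)\le\|c_k\|+\omega_k$, the first claim follows.

List $\mathcal S\cup\mathcal M$ as $k_1<k_2<\cdots$. The parameter $\mu_k^R\in(0,\mu_0^R]$ changes only at these iterations. By (2.3) and the first claim, $\mu_{k_j}^R\le\frac12\mu_{k_{j-1}}^R+o(1)$. The finite number $L=\limsup_k\mu_k^R$ therefore satisfies $L\le\frac12L$, so $L=0$. □

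THEOREM 3.6 If $\mathcal S$ is finite, then $\mathcal M$ is infinite, and every limit point $x_*$ of $\{x_k\}_{k\in\mathcal M}$ satisfies

$$c(x_*)\ne0\qquad\text{and}\qquad\min\big(x_*,J(x_*)^Tc(x_*)\big)=0.$$

That is, $x_*$ is infeasible for (NP) and is a KKT point for the minimization of $\frac12\|c(x)\|^2$ over $x\ge0$.

*Proof.* By Theorem 3.4, $\mathcal M$ is infinite, so $\tau_k\to0$. Take limits on a subsequence of $\mathcal M$ for which $x_k\to x_*$. The tests (2.2) give $\delta_k^-\to0$ and $\omega_k\to0$. For large $k$, the bound $\phi_{V,k}$ is a constant $\phi>0$ and the V-test fails. Hence $\|c(x_*)\|\ge\frac12\phi>0$.

The sequence $\{y_k^E\}$ is bounded, since all but finitely many of its updates are projections onto a fixed box. By Corollary 3.5,

$$\mu_{k-1}^Rz_k=J_k^Tc_k+\mu_{k-1}^R\big(g_k-J_k^T(y_{k-1}^E+\delta_k^-)\big)\to J(x_*)^Tc(x_*).$$

For $x\ge0$ and $0<\mu\le1$, we have $|\min(x,\mu z)|\le|\min(x,z)|$ in each component. Thus $\|\min(x_k,\mu_{k-1}^Rz_k)\|\le\omega_k$ for large $k$, and the result follows in the limit. □

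THEOREM 3.7 With the stopping tests (2.8) and (2.9) in force and $\tau_{\rm stop}>0$, the algorithm terminates after finitely many iterations.

*Proof.* Otherwise the iterates are those of the method without stopping tests. If $\mathcal S$ is infinite, Corollary 3.5 gives (2.8) for large $k\in\mathcal S$. If $\mathcal S$ is finite, Corollary 3.5 and Theorem 3.6 give (2.9) far enough along any convergent subsequence of $\{x_k\}_{k\in\mathcal M}$. Either case is a contradiction. □

To describe feasible limit points we need three regularity conditions. Fix a feasible $x_*$, and write $\mathcal A_*=\mathcal A(x_*)$. For $\mathcal I\subseteq\{1,\dots,m\}$ and $\mathcal N\subseteq\mathcal A_*$, define the closed cone

$$\Lambda(\mathcal I,\mathcal N)=\big\{(y,\zeta)\in\mathbb R^m\times\mathbb R^n:\ \zeta\ge0,\ \ [y]_i=0\ \text{for } i\notin\mathcal I,\ \ [\zeta]_j=0\ \text{for } j\notin\mathcal N\big\}.$$

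Let $\Lambda_*=\Lambda(\{1,\dots,m\},\mathcal A_*)$. Call such a cone *positively independent* if its only element with $J(x_*)^Ty+\zeta=0$ is zero.

DEFINITION 3.8

1. The *constant positive generator constraint qualification* (CPGCQ; Andreani *et al.*, 2012) holds at $x_*$ if there is a positively independent $\Lambda=\Lambda(\mathcal I,\mathcal N)$ such that, for all $x$ in a neighbourhood of $x_*$, the cones $\Lambda$ and $\Lambda_*$ have the same image under $(y,\zeta)\mapsto J(x)^Ty+\zeta$.
2. The *Mangasarian–Fromovitz constraint qualification* (MFCQ) holds at $x_*$ if $J(x_*)$ has full row rank and some $p$ satisfies $J(x_*)p=0$ and $[p]_j>0$ for all $j\in\mathcal A_*$.
3. The *weak constant rank condition* (WCRC; Andreani *et al.*, 2007) holds at $x_*$ if the columns of $J(x)$ with indices outside $\mathcal A_*$ form a matrix of constant rank for $x$ in a neighbourhood of $x_*$.

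THEOREM 3.9 Suppose that $\mathcal S$ is infinite. Then $\{x_k\}_{k\in\mathcal S}$ has a convergent subsequence. If $x_k\to x_*$ on any subsequence $\mathcal S_1\subseteq\mathcal S$, then $x_*$ is feasible and the following statements hold.

1. If the CPGCQ holds at $x_*$, then $x_*$ is a first-order KKT point.
2. If the MFCQ holds at $x_*$, then $\{y_k\}_{k\in\mathcal S_1}$ is bounded, and $(x_*,y_*)$ is a first-order KKT pair for each of its limit points $y_*$.
3. If the MFCQ and the WCRC hold at $x_*$, then each such pair is a second-order KKT point.

*Proof.* Existence follows from Assumption 3.3, and feasibility from $x_k\ge0$ and $r_k\to0$. Below, $k\in\mathcal S_1$ is large.

Put $\zeta_k=z_k-\min(x_k,z_k)\ge0$. If $j\notin\mathcal A_*$, then $[x_k]_j$ stays away from zero while $\min(x_k,z_k)\to0$, so $[\zeta_k]_j=0$. Thus

$$(y_k,\zeta_k)\in\Lambda_*,\qquad J_k^Ty_k+\zeta_k=g_k-\min(x_k,z_k)\to g(x_*). \tag{3.2}$$

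If a cone $\Lambda$ is positively independent, then $\|J(x_*)^Ty+\zeta\|$ is bounded away from zero on the compact set of unit vectors in $\Lambda$. As $J_k\to J(x_*)$, there is then a $\kappa>0$ such that

$$\|J_k^Ty+\zeta\|\ge\kappa\|(y,\zeta)\|\quad\text{for all }(y,\zeta)\in\Lambda\text{ and all large }k\in\mathcal S_1. \tag{3.3}$$

For part 1, use the CPGCQ to write $J_k^Ty_k+\zeta_k=J_k^Ty_k'+\zeta_k'$, with $(y_k',\zeta_k')$ in a fixed positively independent cone $\Lambda$. By (3.2) and (3.3), these pairs are bounded. Any limit point $(y',\zeta')$ lies in $\Lambda$ and satisfies $z(x_*,y')=\zeta'$. Hence $r(x_*,y')=0$.

For part 2, suppose that $(y,\zeta)\in\Lambda_*$ and $J(x_*)^Ty+\zeta=0$. The inner product with the vector $p$ of the MFCQ gives $\zeta=0$, and full row rank then gives $y=0$. So $\Lambda_*$ is positively independent, and (3.2) and (3.3) bound $y_k$. By continuity, $r(x_*,y_*)=0$ at every limit point.

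For part 3, pass to a subsequence on which $y_k\to y_*$, and let

$$\mathcal T(x)=\{p:\ J(x)p=0,\ [p]_j=0\text{ for }j\in\mathcal A_*\}.$$

We must show that $H(x_*,y_*)$ is positive semidefinite on $\mathcal T(x_*)$, and may assume that this subspace is nonzero. Corollary 3.5 gives $\epsilon_k\to0$, so $[x_k]_j\le\epsilon_k$ only if $j\in\mathcal A_*$. Hence $\mathcal T(x_k)\subseteq\mathcal E_k$, and (2.1) gives

$$p^TH_kp=p^TG_kp\ge-(\xi_k/\theta)\|p\|^2\quad\text{for all }p\in\mathcal T(x_k). \tag{3.4}$$

Let the columns of $Z_k$ be an orthonormal basis of $\mathcal T(x_k)$. By the WCRC, there are $\dim\mathcal T(x_*)$ of them. On a further subsequence, $Z_k\to Z_*$. The columns of $Z_*$ are orthonormal and lie in $\mathcal T(x_*)$, so they form a basis of it. By (3.4), $Z_k^TH_kZ_k+(\xi_k/\theta)I$ is positive semidefinite. Since $\xi_k\to0$, so is $Z_*^TH(x_*,y_*)Z_*$. □

**Discussion.** Theorem 3.4 and Corollary 3.5 give Theorem 3.6 of GKR. Theorems 3.6, 3.7 and 3.9 give their Theorems 3.7, 3.8 and 3.16, respectively.

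The main saving is in Theorem 3.4. GKR show, by separate arguments by contradiction, that the directions stay away from zero and that either the slope or the curvature is uniformly negative. They then bound the step length from below in two cases, using an expansion with a cubic remainder. Passing to the limit first replaces these estimates by Lemma 2.2, which is needed in any case to show that the algorithm is well defined. That lemma uses only an $o(\alpha^2)$ remainder at one point, which is what $C^2$ smoothness provides.

GKR also consider the variant without negative curvature, in which $\xi_k=0$ and $s_k=0$ for all $k$. For that variant only (2.1) is lost, and (2.1) is used only in (3.4). Every result above therefore holds for it, except part 3 of Theorem 3.9.

## 4. Conclusions

Under the original assumptions, the global convergence theory of the GKR method rests on one observation. In an infinite run of F-iterations, a limiting search direction with zero slope forces $\delta=0$. The model Hessian is then exact, and the failure of the M-test makes the direction one of strictly negative curvature. Some trial step therefore satisfies the Armijo inequality strictly in the limit, and continuity gives a fixed decrease in the merit function infinitely often, which is impossible. Finite termination and the first- and second-order properties of the limit points then follow from the update rules and elementary compactness arguments.
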